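# Deciding Equivalence and Serial Definability of Episodes Is $\Pi_2^p$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two episodes are *equivalent* if they occur in the same windows, of any width. An episode is *serially definable* if it occurs exactly in the windows that contain all members of some set of serial episodes. First, we characterize the serially definable episodes by a *bottleneck* condition. Next, we show that it is $\Pi_2^p$-complete to decide whether two episodes are equivalent, whether an episode is equivalent to a parallel-free one, and whether an episode is serially definable. With an unbounded number of event types, this holds even if every type labels at most three vertices. Finally, we show that equivalence is $\Pi_2^p$-complete also for episodes of height two over two event types. This settles the complexity of *pomset language equality*, which Feigenbaum, Kahn and Lund placed between graph isomorphism and $\Pi_2^p$ in 1993.

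## 1 Introduction

Episode mining, introduced by Mannila *et al.* [10], searches an event sequence for partially ordered patterns that occur in many windows. Such a pattern, an *episode*, is an acyclic transitive digraph labeled by event types. Once an event type may label several vertices, two difficulties arise. It is NP-complete to test whether an episode occurs in a window, and different digraphs may describe the same pattern [3, 12].

Katoh and Hirata [8] avoided the first difficulty by reducing an episode to *serial* episodes. Their algorithm stores the occurrences of each serial episode as a bit vector, and obtains the occurrences of an *elliptic* episode by bit-wise conjunction. They asked whether every *parallel-free* episode, in which equally labeled vertices are always ordered, is constructible in this way from the serial episodes embedded into it. Later they proved that the constructible episodes are exactly the parallel-free ones [9]. Tatti and Cule [13] used the same class, under the name of *strict* episodes, to avoid the second difficulty: two parallel-free episodes occur in the same sequences only if they are isomorphic.

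Note that parallel-freeness is a property of the digraph and not of the pattern that it describes. The conjunction method needs only *some* set of serial episodes whose joint occurrence is the same as the occurrence of the episode, and these need not be embedded into the digraph. We call an episode with such a set *serially definable*. Given the set, its windows can be counted by the method of [8] or [1]. So two questions remain. Which episodes are serially definable, and when do two episodes describe the same pattern?

The second question is older than episode mining. For sequences without simultaneous events, it asks whether two *pomsets* have the same language of linearizations. Feigenbaum *et al.* [3] showed that language containment is $\Pi_2^p$-complete, but for language equality they obtained only hardness for graph isomorphism. Tatti and Cule [12] showed that containment of episodes is NP-hard, and Fellner *et al.* [4] showed that it is $\Pi_2^p$-complete for finite prime event structures. These results do not directly give hardness of equality, because a pomset has no choice operator with which to form a union. To our knowledge, the gap between graph isomorphism and $\Pi_2^p$ has remained since [3].

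In this paper, we answer both questions. First, we show that an episode is serially definable if and only if, at every cut of every window in which it fails to occur, a single event type is indispensable for completing it by an insertion at that cut (Theorem 1). Some serially definable episodes are not equivalent to any parallel-free episode.

Next, we show that equivalence, equivalence to some parallel-free episode, and serial definability are all $\Pi_2^p$-complete (Theorem 2). The reduction uses an unbounded number of event types, but only three vertices of each type. Equivalence stays hard when one of the two episodes is parallel-free. With at most two vertices of each type, the first two problems are coNP-complete.

Finally, we show that equivalence is $\Pi_2^p$-complete for episodes with just two event types $a$ and $b$, in which every arc leads from an $a$ to a $b$ (Theorem 3). Hence, unless the polynomial hierarchy collapses, episodes have no canonical form computable in polynomial time, even with a SAT oracle. All the results hold both with and without simultaneous events.

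## 2 Episodes, Windows and Equivalence

Let $\mathcal E$ be a finite set of *event types*. A *window* is a finite, possibly empty, sequence $W=E_1\cdots E_m$ of subsets of $\mathcal E$, called *steps*. We put no bound on its width $m$. An *event* of $W$ is a pair $(e,t)$ with $e\in E_t$, and $(e,t)$ *precedes* $(e',t')$ if $t<t'$. Events of the same type have distinct times, so we can speak of the $i$-th event of a type. A window is *simple* if every step is a singleton, and we identify simple windows with words.

As in [8], an *episode* $D$ is a finite nonempty acyclic transitive digraph whose vertices are labeled by event types. We denote its number of vertices by $|D|$. An *occurrence* of $D$ in $W$ is a label-preserving injection $\varphi$ from vertices to events such that $\varphi(u)$ precedes $\varphi(v)$ for every arc $u\to v$. We write $D\sqsubseteq W$ if an occurrence exists. The *language* $L(D)$ is the set of words spelled by the linear extensions of $D$.

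A *serial episode* is a totally ordered episode, and we identify it with a word $a_1\cdots a_j$. It occurs in $W$ exactly when its *greedy match* succeeds, which takes the first step containing $a_1$, then the first later step containing $a_2$, and so on.

An episode is *parallel-free* if any two distinct vertices with the same label are joined by an arc. It is *two-level* if the event types can be divided into *lower* and *upper* types so that every arc leads from a lower type to an upper type. Its *multiplicity* is the largest number of vertices with the same label. We denote the disjoint union of $D$ and $D'$ by $D\parallel D'$.

We consider two models. The *general model* admits all windows, as in [8], and the *simple model* admits only simple windows, as in [3, 13]. Every definition and statement below applies to each model.

**Definition 1.** Episodes $D$ and $D'$ are *equivalent*, denoted by $D\equiv D'$, if they occur in the same windows.

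Equivalent episodes have the same number of vertices of each type, since each occurs in a word of the language of the other. A word contains $D$ if and only if it has a subsequence in $L(D)$. Hence, in the simple model, $D\equiv D'$ means $L(D)=L(D')$, which is the language equality of [3].

Occurrences are preserved when we add events or steps to a window. They are also preserved when we *split* a step, that is, replace it by a word listing its types in any order. A window is *$D$-tight* if it has no empty step and has, for each type, as many events as $D$ has vertices. If we delete the events not used by an occurrence of $D$, and then the empty steps, a $D$-tight window remains.

**Lemma 1.** *Equivalence is in $\Pi_2^p$. If $D$ has multiplicity at most $2$, then its occurrence in a $D$-tight window is decidable in polynomial time. For such episodes, equivalence is in coNP.*

*Proof.* We may assume that $D$ and $D'$ have the same number of vertices of each type. Then $D\not\equiv D'$ if and only if exactly one of them occurs in some $D$-tight window. This is a $\Sigma_2^p$ condition.

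Suppose that the multiplicity is at most $2$ and the window is tight. For each type, there are at most two bijections from vertices to events, and we select one by a Boolean variable. Every arc constrains at most two variables, so occurrence is an instance of 2-SAT. Hence inequivalence is in NP. □

Our $\Pi_2^p$-hardness proofs start from the truth of formulas

$$\Phi=\forall z_1\cdots\forall z_r\,\exists z_{r+1}\cdots\exists z_n\ \phi, \tag{1}$$

where $\phi$ is a conjunction of $m\ge1$ clauses, each on three distinct variables. This problem is $\Pi_2^p$-complete [11, 14].

## 3 Episodes Definable by Serial Episodes

In this section, we characterize the serially definable episodes and derive upper bounds for recognizing them.

**Definition 2.** An episode $D$ is *serially definable* if there is a set $U$ of serial episodes such that, for every window $W$, it holds that $D\sqsubseteq W$ if and only if $s\sqsubseteq W$ for all $s\in U$.

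We say that $D$ *implies* a serial episode $s$ if $s$ occurs in every window in which $D$ occurs. Every member of $U$ is implied by $D$. Hence $D$ is serially definable if and only if every window that misses $D$ also misses some serial episode implied by $D$.

**Lemma 2 (Katoh and Hirata [9]).** *Every parallel-free episode is serially definable.*

*Proof.* We include the short greedy argument (*cf.* [13]). Suppose that every chain of $D$ occurs in $W$. In topological order, send each vertex $v$ to the first event of its type that follows the images of all its predecessors.

By induction, this event exists and ends the greedy match of some chain with last vertex $v$. Indeed, if $v$ has predecessors, append $v$ to the chain of a predecessor with the latest image, and otherwise take $v$ alone. The map respects all arcs, and it is injective because equally labeled vertices are joined by arcs. □

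*Example 1.* The episode $D=aba\parallel b$ occurs if and only if both $aba$ and $bb$ occur, so it is serially definable. Its language is $\{abab,abba,baba\}$.

Suppose that a parallel-free episode has this language, and denote its vertices by $a_1\to a_2$ and $b_1\to b_2$. Both $a_1b_1a_2b_2$ and $b_1a_1b_2a_2$ are linear extensions, so every arc leads from $\{a_1,b_1\}$ to $\{a_2,b_2\}$. Then $baab$ is in the language, a contradiction. Hence $D$ is *not* equivalent to any parallel-free episode.

Fix an episode $D$. For $a\in\mathcal E$, let $F_a$ be the word obtained by listing $\mathcal E-\{a\}$ and repeating this list $|D|$ times. For all windows $P$, $X$ and $R$, the following holds.

$$\text{If } D\sqsubseteq PXR \text{ and } X \text{ has no event of type } a, \text{ then } D\sqsubseteq PF_aR. \tag{2}$$

Indeed, an occurrence uses at most $|D|$ events of $X$, and after splitting they form a subsequence of $F_a$.

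**Definition 3.** An event type $a$ is a *bottleneck* for a pair $(P,R)$ of windows if $D\not\sqsubseteq PF_aR$.

By (2), this means that every insertion between $P$ and $R$ that makes $D$ occur contains $a$. The next lemma adapts the standard description of the words that avoid a given subsequence (see [7]).

**Lemma 3.** *Let $s=a_1\cdots a_j$ and $Z(s)=F_{a_1}a_1F_{a_2}a_2\cdots a_{j-1}F_{a_j}$. If $D\not\sqsubseteq Z(s)$, then $D$ implies $s$.*

*Proof.* Suppose that $D\sqsubseteq W$ and $s\not\sqsubseteq W$. The greedy match of $s$ fails at some $a_i$. So we can write $W=X_1E_1\cdots X_{i-1}E_{i-1}X_i$, where $E_h$ is a step containing $a_h$ and $X_h$ has no event of type $a_h$. Split each $E_h$ so that $a_h$ comes last, and apply (2) $i$ times. Then $D$ occurs in $F_{a_1}a_1\cdots a_{i-1}F_{a_i}$, which is a prefix of $Z(s)$. □

**Theorem 1.** *An episode $D$ is serially definable if and only if every pair $(P,R)$ of windows with $D\not\sqsubseteq PR$ has a bottleneck.*

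*Proof.* Suppose that $D$ is serially definable and $D\not\sqsubseteq PR$. Then $D$ implies some $s=a_1\cdots a_j$ with $s\not\sqsubseteq PR$. Let $a_1\cdots a_{i-1}$ be the longest, possibly empty, prefix of $s$ that occurs in $P$. Then $i\le j$ and $a_i\cdots a_j\not\sqsubseteq R$.

Consider where an occurrence of $s$ in $PF_{a_i}R$ could place its $i$-th vertex. It cannot be in $P$, by the choice of $i$. It cannot be in $F_{a_i}$, which has no $a_i$. It cannot be in $R$, since $a_i\cdots a_j\not\sqsubseteq R$. Hence neither $s$ nor $D$ occurs in $PF_{a_i}R$, and $a_i$ is a bottleneck.

Conversely, suppose that bottlenecks always exist, and let $D\not\sqsubseteq W$. We construct pairs $(P_i,R_i)$ with $D\not\sqsubseteq P_iR_i$, starting with $P_0$ empty and $R_0=W$.

Given $(P_{i-1},R_{i-1})$, choose a bottleneck $a_i$ for it. If $a_i$ does not appear in $R_{i-1}$, then stop. Otherwise, let $R_i$ be the part of $R_{i-1}$ after its first step containing $a_i$, and let $P_i=P_{i-1}F_{a_i}a_i$. The window $P_iR_i$ is obtained from $P_{i-1}F_{a_i}R_{i-1}$ by deletions, so $D\not\sqsubseteq P_iR_i$.

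Since $R_i$ becomes shorter, the construction stops at some $i=j$. Let $s=a_1\cdots a_j$. The greedy match of $s$ in $W$ fails at $a_j$, so $s\not\sqsubseteq W$. Since $a_j$ is a bottleneck, $D$ does not occur in $P_{j-1}F_{a_j}=Z(s)$. By Lemma 3, $D$ implies $s$. □

*Example 2.* The episode $ab\parallel ac$ does not occur in $abca$, but it occurs in both $abcab$ and $abcac$. So there is no bottleneck at the end of $abca$, and this episode is not serially definable.

**Lemma 4.** *Serial definability and equivalence to some parallel-free episode are in $\Pi_2^p$. For multiplicity at most $2$, the latter problem is in coNP.*

*Proof.* By Theorem 1, $D$ is not serially definable if and only if there are $P$ and $R$ such that $D\not\sqsubseteq PR$ and $D\sqsubseteq PF_aR$ for every $a$. Choose one occurrence for each $a$. Delete from $P$ and $R$ all events that none of them uses, and then all empty steps. The conditions still hold, and at most $|\mathcal E||D|$ events remain. We can guess these windows and occurrences, and verify $D\not\sqsubseteq PR$ in coNP. Hence the complement of the first problem is in $\Sigma_2^p$.

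For the second problem, give the name $(a,i)$ to the $i$-th event of type $a$ in a $D$-tight window. Let $\widehat D$ be the episode on these names in which $x\to y$ if $x$ precedes $y$ in every $D$-tight window containing $D$. It is parallel-free, and it occurs whenever $D$ occurs.

Suppose that $D\equiv Q$ with $Q$ parallel-free. In a $D$-tight window, an occurrence of $Q$ must send its $i$-th vertex of type $a$ to $(a,i)$. So every arc of $Q$ is an arc of $\widehat D$, and an occurrence of $\widehat D$ yields one of $Q$, and hence one of $D$. Thus $D$ is equivalent to some parallel-free episode if and only if $D\equiv\widehat D$.

Now $D\not\equiv\widehat D$ if and only if some $D$-tight $W$ satisfies $\widehat D\sqsubseteq W$ and $D\not\sqsubseteq W$. The condition $\widehat D\sqsubseteq W$ has a short certificate. For each pair $(x,y)$ such that $x$ does not precede $y$ in $W$, give a $D$-tight window with the same property, together with an occurrence of $D$ in it. Hence the complement of the second problem is in $\Sigma_2^p$. By Lemma 1, it is in NP for multiplicity at most $2$. □

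## 4 Hardness with Three Vertices per Event Type

In this section, we prove the hardness of all three problems by one reduction from a coloring problem.

**Definition 4.** Let $\Gamma$ be a graph whose edges are partitioned into *groups* of size one or two. A *selection* is a set that contains exactly one edge of each group. We say that $\Gamma$ is *selectively $k$-colorable* if the graph formed by each selection is $k$-colorable.

The next lemma uses the usual 3-coloring gadget (*cf.* [6]) and the idea of paths with forbidden pairs [5].

**Lemma 5.** *Selective $3$-colorability is $\Pi_2^p$-hard, and selective $2$-colorability is coNP-hard.*

*Proof.* For $k=3$, let $\Phi$ be as in (1). Take a triangle $\mathsf T,\mathsf F,\mathsf N$, and name the colors after its vertices. For every variable $z$, add a triangle $z,\bar z,\mathsf N$.

An *or-gate* with inputs $g$ and $h$ consists of a new triangle $g',h',o$ and the edges $gg'$ and $hh'$. If both inputs have colors in $\{\mathsf T,\mathsf F\}$, then the gate can be colored so that its output $o$ is their disjunction. If both inputs have color $\mathsf F$, then so must $o$. For every clause, combine its literals by two or-gates, and join the last output to $\mathsf F$ and $\mathsf N$. An assignment extends to a $3$-coloring exactly when it satisfies $\phi$.

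Put each edge so far in its own group, and add a group $\{z_i\mathsf T,z_i\mathsf F\}$ for every $i\le r$. A selection just fixes the values of the universal variables. Hence $\Gamma$ is selectively $3$-colorable if and only if $\Phi$ is true.

For $k=2$, take a 3-CNF formula with $m\ge1$ clauses, and vertices $v_0,\dots,v_m$. For every literal occurrence $\lambda$ in the $j$-th clause, connect $v_{j-1}$ to $v_j$ by a new path with $6m$ edges. On this path, reserve a distinct edge $e(\lambda,\mu)$ for every literal occurrence $\mu$. Form a group $\{e(\lambda,\mu),e(\mu,\lambda)\}$ whenever $\lambda$ and $\mu$ are complementary. Add the edge $v_0v_m$, and put each remaining edge in its own group.

Without $v_0v_m$, the graph is bipartite with all $v_j$ on one side. So a selection has an odd cycle exactly when it contains a whole path for every clause. Such a selection exists exactly when we can pick one literal per clause with no complementary pair, that is, when the formula is satisfiable. □

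Given $\Gamma$ and $k\ge2$, we now construct two episodes. For every vertex $v$ of $\Gamma$, introduce a lower type $x_v$ and an upper type $y_v$, both *owned* by $v$. Orient the edges arbitrarily. For every edge $e=(u,v)$, introduce a lower type $p_e$ owned by $u$ and an upper type $q_e$ owned by $v$. We distinguish three kinds of pairs of types.

1. The *equality pairs* are $(x_v,y_v)$ for every vertex $v$, and $(p_e,y_u)$ and $(x_v,q_e)$ for every edge $e=(u,v)$. The two types in such a pair have the same owner.
2. The *inequality pairs* are $(p_e,q_e)$ for every edge $e$.
3. The *exclusion pairs* are $(p_e,q_f)$ and $(p_f,q_e)$ for every group $\{e,f\}$ of size two.

The episodes $D_\Gamma$ and $Q_\Gamma$ both have a vertex $(a,i)$ labeled $a$ for every type $a$ and $1\le i\le k$. They have an arc $(a,i)\to(b,j)$ in the following cases.

| pair $(a,b)$ | arc in $D_\Gamma$ | arc in $Q_\Gamma$ |
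|---|---|---|
| equality | $i\ne j$ | $(i,j)\ne(k,1)$ |
| inequality | $i=j$ | $i\le j$ |
| exclusion | always | always |

In addition, $Q_\Gamma$ has the arcs $(a,i)\to(a,j)$ for every type $a$ and $i<j$. There are no other arcs.

The episode $D_\Gamma$ is two-level. Each condition in the last column is preserved by decreasing $i$ or increasing $j$, so $Q_\Gamma$ is transitive, and it is a parallel-free episode. Both have multiplicity $k$. Intuitively, the index $i$ is a color in $D_\Gamma$ and a position in time in $Q_\Gamma$.

**Lemma 6.** *If $\Gamma$ is selectively $k$-colorable, then $D_\Gamma\equiv Q_\Gamma$.*

*Proof.* It suffices to consider a window $W$ with exactly $k$ events of each type.

Suppose that $D_\Gamma\sqsubseteq W$. Send the vertex $(a,i)$ of $Q_\Gamma$ to the $i$-th event of type $a$. This respects the arcs within a type and those of exclusion pairs.

For an equality pair $(a,b)$, every $b$-vertex of $D_\Gamma$ has $k-1$ predecessors of type $a$, and any two $b$-vertices together have all $k$. So the first $b$-event follows the first $k-1$ events of type $a$, and the later $b$-events follow all of them. For an inequality pair $(a,b)$, any $j$ vertices of type $b$ together have $j$ predecessors of type $a$. So the $j$-th $b$-event follows the $j$-th $a$-event. Hence $Q_\Gamma\sqsubseteq W$.

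Conversely, suppose that $Q_\Gamma\sqsubseteq W$. The occurrence necessarily sends $(a,i)$ to the $i$-th event of type $a$. The *inner event* of a lower type is its last event, and that of an upper type is its first event. Let $t(a)$ be the time of the inner event of $a$. Call an edge $e$ *active* if $t(q_e)\le t(p_e)$.

If distinct edges $e$ and $f$ of one group were both active, then the exclusion pairs would give

$$t(q_e)\le t(p_e)<t(q_f)\le t(p_f)<t(q_e),$$

which is impossible. So some selection contains all active edges. Let $\chi$ be a proper coloring of this selection, defined on all vertices of $\Gamma$, with colors $1,\dots,k$.

For every type $a$, choose a permutation $\pi_a$ of $\{1,\dots,k\}$ subject to the following conditions.

1. If $a$ is a lower type owned by $v$, then $\pi_a(k)=\chi(v)$.
2. If $a$ is an upper type owned by $v$, then $\pi_a(1)=\chi(v)$.
3. If $e$ is active, then $\pi_{p_e}=\pi_{q_e}$.

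For an active edge $e=(u,v)$, these conditions ask for one permutation with $\pi(k)=\chi(u)$ and $\pi(1)=\chi(v)$. It exists because $k\ge2$ and $\chi(u)\ne\chi(v)$. No other conditions interact.

Send the vertex $(a,\pi_a(i))$ of $D_\Gamma$ to the $i$-th event of type $a$. We check the arcs of each pair $(a,b)$.

- For an equality pair, every $a$-event precedes every $b$-event, except possibly when both are inner. The two inner events receive vertices with the same index, and these are not joined by an arc.
- For the inequality pair of an active edge, every arc is sent to the $i$-th $a$-event and the $i$-th $b$-event for some $i$. These are in the right order by the arcs of $Q_\Gamma$.
- For the inequality pair of an inactive edge, and for an exclusion pair, every $a$-event precedes every $b$-event.

Hence $D_\Gamma\sqsubseteq W$. □

**Lemma 7.** *If $\Gamma$ is not selectively $k$-colorable, then $D_\Gamma$ is not serially definable.*

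*Proof.* Let $J$ be a selection that is not $k$-colorable. The *core* types are all $x_v$ and $y_v$, and $p_e$ and $q_e$ for $e\in J$. Form a word $w=w_1w_2w_3w_4$ with $k$ letters of each type as follows. The factor $w_2$ has one letter of each upper core type, and $w_3$ has one letter of each lower core type. All other lower letters are in $w_1$, and all other upper letters are in $w_4$.

First, we show that $D_\Gamma\not\sqsubseteq w$. An occurrence would be a bijection. For a core type $a$, let $(a,c(a))$ be the vertex sent into $w_2w_3$. Since $w_2$ precedes $w_3$, no arc joins two of these vertices. Therefore $c(x_v)=c(y_v)$ for every $v$, and for every $e=(u,v)\in J$,

$$c(x_u)=c(y_u)=c(p_e)\ne c(q_e)=c(x_v).$$

This is a proper $k$-coloring of $J$, a contradiction.

Next, we show that every serial episode $s$ implied by $D_\Gamma$ occurs in $w$. The language $L(D_\Gamma)$ contains a word that lists the lower letters sorted by type and then the upper letters sorted by type. It also contains the word in which both sorting orders are reversed. Since $s$ is a subsequence of both, $s=a^ib^j$ for a lower type $a$, an upper type $b$ and $0\le i,j\le k$.

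If $i<k$ or $a$ is not a core type, then $s$ occurs in $w_1w_2w_4$. If $j<k$ or $b$ is not a core type, then $s$ occurs in $w_1w_3w_4$.

In the remaining case, $s=a^kb^k$ with $a$ and $b$ core types. Since $J$ has only one edge of each group, $(a,b)$ is not an exclusion pair. So some $a$-vertex and some $b$-vertex of $D_\Gamma$ are incomparable, and some linear extension puts this $b$-vertex before this $a$-vertex. Its word misses $a^kb^k$, contrary to the assumption that $s$ is implied. □

**Theorem 2.** *When the set of event types is part of the input, the following problems are $\Pi_2^p$-complete.*

1. *Given episodes $D$ and $Q$, decide whether $D\equiv Q$.*
2. *Given an episode $D$, decide whether it is equivalent to some parallel-free episode.*
3. *Given an episode $D$, decide whether it is serially definable.*

*They remain so if $D$ is two-level, $Q$ is parallel-free, and the multiplicities are at most $3$. For multiplicities at most $2$, the first two problems are coNP-complete and the third is coNP-hard.*

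*Proof.* The upper bounds are Lemmas 1 and 4. If $\Gamma$ is selectively $k$-colorable, then all three answers for $D_\Gamma$ and $Q_\Gamma$ are positive, by Lemmas 6 and 2. Otherwise, all three are negative, by Lemmas 7 and 2. The construction takes polynomial time, so the lower bounds follow from Lemma 5 with $k=3$ and $k=2$. □

For multiplicity $1$, all episodes are parallel-free, and equivalence is decided by comparing arcs [13]. Hence equivalence is in P, coNP-complete or $\Pi_2^p$-complete according as the bound on the multiplicity is $1$, $2$ or at least $3$.

## 5 Hardness with Two Event Types

In this section, we bound the number of event types instead of the multiplicity. An *$ab$-episode* is a two-level episode whose only lower type is $a$ and whose only upper type is $b$.

Replacing a step $\{a,b\}$ by the word $ba$ does not change which $a$-events precede which $b$-events. Hence, in both models, two $ab$-episodes are equivalent if and only if they have the same language.

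First, we show that $ab$-episodes can express a union up to padding. As with the exclusion pairs, the reason is that the order of time, like every interval order, has no induced pair of disjoint arcs [2]. For $ab$-episodes $G$ and $H$, let $G\vee H$ be obtained from $G\parallel H$ by adding all arcs from the $a$-vertices of either part to the $b$-vertices of the other.

**Lemma 8 (Union of $ab$-episodes).** *Suppose that $G$ and $H$ each have $\alpha$ vertices of type $a$ and $\beta$ vertices of type $b$. Then*

$$L(G\vee H)=a^{\alpha}\,\bigl(L(G)\cup L(H)\bigr)\,b^{\beta}.$$

*In particular, $G\vee H\equiv H\vee H$ if and only if $L(G)\subseteq L(H)$.*

*Proof.* We may list the $a$-vertices of one part, then any linear extension of the other part, and then the remaining $b$-vertices. This gives the inclusion $\supseteq$.

Conversely, consider a linear extension $<$ of $G\vee H$. Suppose that each part has a $b$-vertex before one of its $a$-vertices, say $b_G<a_G$ and $b_H<a_H$. The new arcs then give $b_G<a_G<b_H<a_H<b_G$, which is impossible.

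So in one part, say $H$, all $a$-vertices come before all $b$-vertices. By the new arcs, the $a$-vertices of $H$ lie in the initial run of $a$'s of the whole word, and its $b$-vertices lie in the final run of $b$'s. Deleting them leaves a word $w\in L(G)$, so the whole word is $a^\alpha wb^\beta$. □

It remains to prove that containment is hard for $ab$-episodes. Let $\Phi$ be as in (1), and let $M=7m+1$. For $1\le h\le 2n$, a *block of rank $h$* consists of $2n+h$ vertices of type $a$ and $Mh$ vertices of type $b$, with all arcs from the former to the latter. Its only word is $\gamma_h=a^{2n+h}b^{Mh}$. Put

$$A=\sum_{h=1}^{2n}(2n+h),\qquad B=\sum_{h=1}^{2n}Mh.$$

For $1\le i\le n$ and $c\in\{0,1\}$, define a pair of ranks by

$$\rho(i,c)=\begin{cases}(2i,\,2i-1)&\text{if } i\le r \text{ and } c=1,\\(2i-1,\,2i)&\text{otherwise.}\end{cases}$$

For $\sigma\in\{0,1\}^r$, let $(h_{2i-1},h_{2i})$ be $\rho(i,\sigma_i)$ if $i\le r$, and $(2i-1,2i)$ if $i>r$. We encode $\sigma$ by the word

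$$w_\sigma=\gamma_{h_1}\gamma_{h_2}\cdots\gamma_{h_{2n}}\ b^m\ a^A\,b^{B+6m}.$$

The $ab$-episode $H_\Phi$ consists of the following parts.

1. For every $i$ and $c$, the *component* $(i,c)$ has a *first* and a *second* block, with the ranks $\rho(i,c)$ in this order. It also has all arcs from the $a$-vertices of its first block to the $b$-vertices of its second block.
2. For every clause and each of the seven assignments $\theta$ to its variables that satisfy it, there is a *clause vertex* of type $b$. It receives arcs from all $a$-vertices of the three components $(i,\theta(z_i))$.

Every rank appears twice, so $H_\Phi$ has $2A$ vertices of type $a$ and $2B+7m$ of type $b$. These are also the numbers of letters in $w_\sigma$.

**Lemma 9.** *It holds that $w_\sigma\in L(H_\Phi)$ if and only if $\sigma$ extends to an assignment satisfying $\phi$.*

*Proof.* Let $\tau$ be a satisfying extension of $\sigma$. List the components $(1,\tau_1),\dots,(n,\tau_n)$ block by block, and then the $m$ clause vertices that agree with $\tau$. Finish with the remaining $a$-vertices and then the remaining $b$-vertices. This linear extension spells $w_\sigma$.

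Conversely, consider a linear extension that spells $w_\sigma$. Call the factor $\gamma_{h_t}$ *round $t$*, and say that a block is *paid* once all its $a$-vertices have been listed. We show the following claim by induction on $t$.

> The $a$-vertices listed in round $t$ are exactly those of one block $K_t$ of rank $h_t$, and some $b$-vertex of $K_t$ is listed in round $t$.

By the induction hypothesis, no $a$-vertex outside $K_1,\dots,K_{t-1}$ is listed before round $t$. This round lists $2n+h_t\le4n$ vertices of type $a$, and every block has more than $2n$ of them. So at most one new block becomes paid, and its rank is at most $h_t$.

By the end of round $t$, exactly $M(h_1+\dots+h_t)$ vertices of type $b$ have been listed. The blocks $K_1,\dots,K_{t-1}$ supply at most $M(h_1+\dots+h_{t-1})$ of them. The clause vertices supply at most $7m<M$, and unpaid blocks supply none. Hence a newly paid block $K_t$ exists and supplies more than $M(h_t-1)$ of them. Its rank is therefore $h_t$, and it uses all the $a$'s of the round. This proves the claim.

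The block $K_{2i-1}$ has rank $2i-1$ or $2i$, so it lies in a component $(i,\tau_i)$ for some $\tau_i$. One of its $b$-vertices is listed in round $2i-1$, when no other block of these two ranks is paid. So it is the first block of its component. For $i\le r$, its rank then forces $\tau_i=\sigma_i$.

After round $2n$, only two blocks of ranks $2i-1$ and $2i$ are paid, and one of them is in $(i,\tau_i)$. Hence the component $(i,1-\tau_i)$ still has an unpaid block.

The prefix $\gamma_{h_1}\cdots\gamma_{h_{2n}}b^m$ has $B+m$ letters $b$, and the paid blocks supply at most $B$. So this prefix lists at least $m$ clause vertices. Each of them agrees with $\tau$, since all blocks of its three components are paid. At most one vertex of each clause agrees with $\tau$. Hence $\tau$ satisfies all $m$ clauses. □

Next, we construct an $ab$-episode $G_\Phi$ that generates the words $w_\sigma$. It has one block $C_h$ of each rank $h$, a set $Y$ of $m$ vertices of type $b$, and a *final part* with $A$ vertices of type $a$ and $B+6m$ of type $b$. Besides the arcs inside the blocks, it has all arcs

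1. from the $a$-vertices of $C_h$ to the $b$-vertices of $C_{h'}$ for $h<h'$, unless $(h,h')=(2i-1,2i)$ with $i\le r$;
2. from the $a$-vertices of the blocks to $Y$;
3. from all $a$-vertices to the $b$-vertices of the final part.

Thus $G_\Phi$ and $H_\Phi$ have the same number of vertices of each type.

**Lemma 10.** *It holds that $L(G_\Phi)\subseteq L(H_\Phi)$ if and only if $w_\sigma\in L(H_\Phi)$ for every $\sigma\in\{0,1\}^r$.*

*Proof.* Listing $C_{h_1},\dots,C_{h_{2n}}$, then $Y$, and then the final part gives a linear extension $\ell_\sigma$ of $G_\Phi$ that spells $w_\sigma$. This proves the only-if part.

For the if part, let $\ell$ be any linear extension of $G_\Phi$. For $i\le r$, put $\sigma_i=0$ if the first $b$-vertex of $C_{2i-1}\cup C_{2i}$ in $\ell$ belongs to $C_{2i-1}$, and put $\sigma_i=1$ otherwise. In both cases, this vertex belongs to $C_{h_{2i-1}}$.

We claim that, whenever an $a$-vertex $x$ comes before a $b$-vertex $y$ in $\ell_\sigma$, it also does so in $\ell$. There is an arc $x\to y$ unless $x\in C_{h_{2i-1}}$ and $y\in C_{h_{2i}}$ for some $i\le r$. In that case, $x$ comes in $\ell$ before the first $b$-vertex of its own block, which comes before $y$ by the choice of $\sigma_i$. This proves the claim.

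An occurrence of $H_\Phi$ in $w_\sigma$ is a label-preserving bijection from the vertices of $H_\Phi$ to those of $G_\Phi$ that sends every arc forward in $\ell_\sigma$. Every arc leads from an $a$ to a $b$, so by the claim it is also sent forward in $\ell$. Hence the word of $\ell$ is in $L(H_\Phi)$. □

**Theorem 3.** *Equivalence of $ab$-episodes is $\Pi_2^p$-complete. In particular, pomset language equality is $\Pi_2^p$-complete, even for pomsets of height two over a two-letter alphabet.*

*Proof.* The upper bound is Lemma 1. The episodes $G_\Phi$ and $H_\Phi$ have $O(mn^2)$ vertices and can be constructed in polynomial time. By Lemmas 9 and 10, $\Phi$ is true if and only if $L(G_\Phi)\subseteq L(H_\Phi)$. By Lemma 8, this holds if and only if $G_\Phi\vee H_\Phi\equiv H_\Phi\vee H_\Phi$. □

Neither parameter can be lowered. With one event type, or without arcs, two episodes are equivalent exactly when they have the same number of vertices of each type.

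A mining algorithm usually removes duplicate patterns by canonical forms or by rewriting rules. Our theorems restrict both methods.

**Corollary 1.** *Consider either the $ab$-episodes or the episodes of multiplicity at most $3$.*

1. *Suppose that a function $f$, computable in polynomial time with an NP oracle, satisfies $f(D)=f(D')$ exactly when $D\equiv D'$. Then the polynomial hierarchy collapses to $\mathrm{P}^{\mathrm{NP}}$.*
2. *Suppose that some sound rewriting system, whose steps can be checked in polynomial time, connects any two equivalent episodes by a derivation of polynomial size. Then the polynomial hierarchy collapses to NP.*

*Proof.* The assumptions put equivalence in $\mathrm{P}^{\mathrm{NP}}$ and in NP, respectively. By Theorems 2 and 3, it is $\Pi_2^p$-hard for each of the two classes. □

## 6 Conclusion

In this paper, we have characterized by bottlenecks the episodes whose occurrence is a conjunction of occurrences of serial episodes. We have then shown that it is $\Pi_2^p$-complete to recognize these episodes, to recognize the episodes equivalent to parallel-free ones, and to decide equivalence, even with three vertices per event type. Finally, we have shown that equivalence is $\Pi_2^p$-complete also with two event types and height two.

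Several cases remain open. Our reductions do not produce series-parallel episodes, and we do not know the complexity of equivalence for them. For serial definability, we have not determined the complexity when the number of event types is fixed, and for multiplicity $2$ we know only that the problem is coNP-hard and in $\Pi_2^p$.
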